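# A short proof of the Fisher–Rao limit for annealed estimators of normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealing estimates a normalizing constant by comparing neighbouring distributions along a path. Chehab, Hyvärinen and Risteski showed that noise-contrastive estimation (NCE) is the best classification loss for this purpose. They also showed that on a finely divided path, NCE, importance sampling and reverse importance sampling share the same error, the integrated Fisher information. We give an elementary proof of this theorem. We write the three errors as one expression and take its limit at a fixed sample point, where it is a statement about one real function of time. No divergence is Taylor-expanded. On the paths of the theorem, NCE needs no moment condition, and importance sampling needs only to have finite error for some number of steps. The same expression gives short proofs of the bounds for geometric and arithmetic paths.

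## 1 Introduction

Comparing Bayesian models or evaluating an energy-based model requires the integral $Z_1$ of an unnormalized target $f_1$. Importance sampling (IS), reverse importance sampling (RevIS) and NCE [2] obtain it by comparing the target with a known proposal $p_0$. They degrade when the two distributions are far apart. Annealing [3] therefore replaces one hard comparison by $K$ easy ones along a path $(p_t)_{t\in[0,1]}$.

The main theorem of Chehab, Hyvärinen and Risteski [1, Theorem 1] identifies the best loss and the error as $K\to\infty$, and all their results on paths rest on it. Its proof imports an optimality theorem and three variance formulas. It then applies the local expansion of an $f$-divergence once per estimator and sums the results along the path. That sum requires remainders that are uniform in $t$, which is not verified in [1] and can fail.

This paper proceeds as follows.

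1. We derive one formula that gives the optimality of NCE and the errors of all three estimators.
2. We take its limit before integrating over the sample space, so there are no remainders to control. The tools are Cauchy–Schwarz, Fatou's lemma and dominated convergence.
3. We deduce the results on particular paths. The polynomial bounds become a telescoping sum, and the constant bound needs no perturbation expansion.

Appendices A.1 and B.1 contain the entire proof of the main theorem.

## 2 Background

**Paths.** The proposal and target are positive on a common set, to which all integrals are restricted. This makes the ratios and scores used in [1] well defined. The $q$-paths [4] are
$$f_t=\big((1-t)p_0^{\,q}+tf_1^{\,q}\big)^{1/q}\quad(0<q\le1),\qquad f_t=p_0^{\,1-t}f_1^{\,t}\quad(q=0).$$
The case $q=0$ is the geometric path and $q=1$ is the arithmetic path. Put $Z_t=\int f_t$ and $p_t=f_t/Z_t$.

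A path is *regular* if, for each $x$, the function $t\mapsto p_t(x)$ is positive and continuous on $[0,1]$ and is $C^1$ on $(0,1)$. Every $q$-path is regular (Appendix B.1). The *energy* of a path, called its Fisher–Rao length in [1], is
$$\mathcal E=\int_0^1 I(t)\,dt\in[0,\infty],\qquad I(t)=\int\frac{(\partial_tp_t)^2}{p_t}.$$

**Annealed Bregman estimators.** Let $t_k=k/K$. Step $k\in\{0,\dots,K-1\}$ compares $u=p_{t_k}$ with $v=p_{t_{k+1}}$. It estimates $\beta^*=\log(Z_{t_{k+1}}/Z_{t_k})$ by minimizing the empirical version $\hat{\mathcal L}$ of
$$\mathcal L(\beta)=\mathbb E_u\big[r_\beta\,\phi'(r_\beta)-\phi(r_\beta)\big]-\mathbb E_v\big[\phi'(r_\beta)\big],\qquad r_\beta=e^{-\beta}f_{t_{k+1}}/f_{t_k},$$
where $\phi$ is convex. Each step uses $n=N/K$ fresh independent samples, a fraction $\lambda$ from $v$ and the rest from $u$. The sum of the $K$ estimates is the estimate of $\log Z_1$.

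**Estimation error.** As in [1], the error is taken to first order as $N\to\infty$, and the limit in $K$ comes afterwards:
$$\mathrm{MSE}=\frac KN\sum_{k=0}^{K-1}\sigma_k^2,\qquad \sigma_k^2=\frac{n\operatorname{Var}\hat{\mathcal L}'(\beta^*)}{\mathcal L''(\beta^*)^2}.\tag{1}$$
Here $\sigma_k^2$ is the usual asymptotic variance of an M-estimator [5, §5.3]. For a general loss we assume, as [1] does, the standard conditions under which this formula applies. For NCE, IS and RevIS we justify it directly in Appendix A.1. The term $o(K^2/N)$ displayed in [1] is the sum of the $K$ remainders $o(1/n)$ dropped from (1), and we omit it throughout.

## 3 One formula for the three estimators

For $\lambda\in[0,1]$, define a loss and a divergence by
$$\phi_\lambda''(r)=\frac1{r(1-\lambda+\lambda r)},\qquad J_\lambda(u,v)=\int\frac{(v-u)^2}{(1-\lambda)u+\lambda v}.$$
For $0<\lambda<1$, the loss $\phi_\lambda$ is that of NCE with sampling fraction $\lambda$. Affine terms and positive factors in $\phi$ do not change the estimator, so the three losses of [1] belong to this family.

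| $\lambda$ | Estimator | Loss | Samples come from |
|---|---|---|---|
| $0$ | IS | $r\log r$ | $u$ |
| $1/2$ | NCE | $r\log r-(1+r)\log\frac{1+r}2$ | $u$ and $v$ equally |
| $1$ | RevIS | $-\log r$ | $v$ |

**Lemma 1 (Error of one step).** *For $\lambda\in[0,1]$, the loss $\phi_\lambda$ with sampling fraction $\lambda$ has*
$$\sigma^2=\frac{J_\lambda(u,v)}{1-\lambda(1-\lambda)J_\lambda(u,v)}.$$
*For $0<\lambda<1$, no loss has smaller variance at the same sampling fraction.*

The proof is in Appendix A.1. We write $\mathrm{MSE}_\lambda$ for the error when every step uses this estimator. The quantity $N\,\mathrm{MSE}_\lambda$ does not depend on $N$.

## 4 Statistical analysis

### 4.1 The choice of loss

**Theorem 1 (Optimal loss and Fisher–Rao limit).**

*(a) For every path, every $K$ and $N$, and every sampling fraction $0<\lambda<1$, NCE has the smallest MSE among annealed Bregman estimators. This includes those that change loss from step to step.*

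*(b) On every $q$-path, NCE, IS and RevIS satisfy*
$$\lim_{K\to\infty}N\,\mathrm{MSE}_\lambda=\int_0^1I(t)\,dt .$$
*For IS and for RevIS, we exclude only the case in which that estimator's error is infinite for every $K$. For NCE there is no exclusion, and the limit holds on every regular path.*

The proof is in Appendix B.1. This is Theorem 1 of [1] with two necessary points made explicit. In (b), IS and RevIS spend their budget on the one distribution whose samples they use. Their error must also not be identically infinite. Section 5 shows that the statement is false if either point is dropped.

From now on we use balanced NCE, $\lambda=1/2$.

### 4.2 The number of distributions

Let $p_0,p_1$ belong to an exponential family $\exp(\langle\theta,\tau(x)\rangle-\psi(\theta))$ with an open convex parameter set, and let $f_1=\exp\langle\theta_1,\tau\rangle$. Write $d=\|\theta_1-\theta_0\|$.

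**Theorem 2 (From exponential to polynomial error).**

*(a) If $\nabla^2\psi\succeq M\,\mathrm{Id}$ and $K=1$, then $N\,\mathrm{MSE}_{1/2}\ge4(e^{Md^2/8}-1)$.*

*(b) If $\nabla^2\psi\preceq L\,\mathrm{Id}$ and $K>Ld^2/4$, then the geometric path gives*
$$N\,\mathrm{MSE}_{1/2}\le\frac{Ld^2}{1-Ld^2/(4K)}.$$

Since $L\le L^2/M$, this recovers Theorems 2 and 3 of [1], and it also says how many steps suffice. The proofs, in Appendices A.2 and B.2, use Lemma 1 and no limit in $K$.

### 4.3 The arithmetic path

After normalization, an arithmetic path is a mixture $p_t=(1-s_t)p_0+s_tp_1$. We consider the three schedules $s_t$ of [1], of which the last two require knowing $Z_1$. Let $\epsilon=\int\sqrt{p_0p_1}$.

**Theorem 3 (Arithmetic schedules).**

*(a) For the vanilla schedule $s_t=tZ_1/(1-t+tZ_1)$, we have $\mathcal E\ge\frac43(1-\epsilon)^2Z_1$. If $\nabla^2\psi\succeq M\,\mathrm{Id}$ with $M>0$, and $\theta_0$ is fixed, this is at least $e^{Md^2/2-O(d)}$ as $d\to\infty$.*

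*(b) For the oracle schedule $s_t=t$, the bound of Theorem 2(b) holds under the same hypotheses.*

*(c) For $s_t=\sin^2(\pi t/2)$ and arbitrary $p_0\ne p_1$,*
$$\pi^2(1-\epsilon)^2\le\mathcal E_{\min}\le\mathcal E\le\pi^2,$$
*where $\mathcal E_{\min}$ is the least energy of a regular path from $p_0$ to $p_1$. This minimum is attained by a path $p_t^*$ satisfying*
$$|p_t^*-p_t|\le C\epsilon\,(p_0+p_1)+2\sqrt{p_0p_1}$$
*for an absolute constant $C$.*

The proof is in Appendix B.2. Together with Theorem 1, parts (b) and (c) recover Theorems 5 and 6 of [1], without the latter's assumptions on the auxiliary quantities $\epsilon''$ and $\epsilon'''$. Part (a) is Theorem 4 of [1] with a necessary $O(d)$ correction to the exponent.

## 5 Gaussian examples

Three exact computations explain where our statements differ from those in [1]. The last two use the identity
$$\int_0^1J_s(p_0,p_1)\,ds=\int(p_1-p_0)\log\frac{p_1}{p_0},$$
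obtained by integrating in $s$ first.

**Unused samples cost a factor of two.** On the geometric path $p_t=\mathcal N(td,1)$, IS has $N\,\mathrm{MSE}_0=K^2(e^{d^2/K^2}-1)\to d^2=\mathcal E$. If half the budget goes to samples that IS ignores, the limit is $2\mathcal E$. The calculation in [1] uses this equal split. It arrives at $\mathcal E$ by taking the second derivative of the $\chi^2$ generator to be $1$ instead of $2$.

**IS can fail for every $K$.** Take $p_0=\mathcal N(0,1)$, $f_1=p_1=\mathcal N(0,2)$ and $q=1$. Then $\mathcal E=1/4$, while the first IS step has $\sigma_0^2=K^{-2}\int(p_1-p_0)^2/p_0=\infty$.

**The linear term in Theorem 3(a) is needed.** Let $\tau$ be the Gaussian quantile function on $(0,1)$, so that $\psi(\theta)=\theta^2/2$ and $M=1$. Take $\theta_0=-1$ and $\theta_1=d-1$. The vanilla schedule has $\dot s_t\le Z_1=e^{(d-1)^2/2}$. Hence $\mathcal E\le Z_1\int_0^1J_s\,ds=Z_1d^2=o(e^{d^2/2})$.

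## 6 Related work and limitations

Lemma 1 is classical in substance. The optimality argument is that of Bennett [6] and Meng and Wong [7]. Hahn and Then [8] treat the one-sided estimators as the endpoints of the two-sided family. Identity (2) below also appears in Micaletto [9, Lemma 3], who proves finite-sample bounds. The sign argument we use for asymptotic normality goes back to Huber [10].

The link between estimation error and Fisher geometry is developed in [11, 12, 13], and the optimal path is given by Gelman and Meng [11]. The telescoping along the geometric path is used in [14]. That the geometric and mixture paths both have the symmetrized Kullback–Leibler divergence as their energy is known in information geometry [15]. Our proofs of Theorems 2(a) and 3(a) follow [1].

Working with square roots of densities is Le Cam's device, and the Cauchy–Schwarz bound on their increments is standard [5, Lemma 7.6]. Our contribution is to apply it pointwise to all three estimators at once, and to add the domination (6), which handles IS under the weakest possible hypothesis. Related limits for sequential samplers are proved in [16, 17] under additional regularity assumptions.

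Like [1], we assume exact independent sampling and study the first-order error (1). We do not bound the second moment of the estimator at finite $N$. Imperfect mixing is treated in [17].

## 7 Conclusion

The errors of NCE, IS and RevIS are weighted discretizations of one integral, $\iint(2\,\partial_t\sqrt{p_t})^2$, with weights that tend to one. This explains their common limit. The NCE weights are bounded, which is why NCE needs no condition on the tails.

# Appendices

## A A single step

### A.1 Estimation error

**Proof of Lemma 1.** For $\lambda=0$, the estimator is the logarithm of the sample mean of $f_{t_{k+1}}/f_{t_k}$ under $u$. The delta method gives $\sigma^2=\operatorname{Var}_u(v/u)=J_0(u,v)$, and the error is infinite when this variance is. The case $\lambda=1$ is symmetric.

Let $0<\lambda<1$. For any loss, put $w(r)=r\phi''(r)$. Since $r_\beta u=e^{\beta^*-\beta}v$,
$$\mathcal L'(\beta)=\mathbb E_v[w(r_\beta)]-\mathbb E_u[r_\beta w(r_\beta)]=(1-e^{\beta^*-\beta})\,\mathbb E_v[w(r_\beta)].$$
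Thus $\mathcal L''(\beta^*)=\mathbb E_v[w(v/u)]$, and $g=v\,w(v/u)/\mathcal L''(\beta^*)$ is a probability density. Set $m=(1-\lambda)u+\lambda v$ and $h=uv/m$. Formula (1) becomes
$$\sigma^2=\frac{\operatorname{Var}_u(g/u)}{1-\lambda}+\frac{\operatorname{Var}_v(g/v)}{\lambda}=\frac1{\lambda(1-\lambda)}\Big(\int\frac{g^2}h-1\Big).$$
By Cauchy–Schwarz, $\int g^2/h\ge1/\int h$, with equality when $g\propto h$. The loss $\phi_\lambda$ has $w(v/u)=u/m$, so it attains equality.

Finally, divide the identity $(\lambda u+(1-\lambda)v)\,m=uv+\lambda(1-\lambda)(v-u)^2$ by $m$ and integrate:
$$\int h=1-\lambda(1-\lambda)J_\lambda(u,v).\tag{2}$$
Substituting gives the stated variance. ∎

**Validity of (1) for NCE.** For $\phi_\lambda$ with $0<\lambda<1$, the function $\hat{\mathcal L}'$ increases strictly from $-1/\lambda$ to $1/(1-\lambda)$. So $\sqrt n(\hat\beta-\beta^*)\le z$ exactly when $\hat{\mathcal L}'(\beta^*+z/\sqrt n)\ge0$. The summands of $\hat{\mathcal L}'$ are scaled logistic functions of $\beta$, with uniformly bounded first and second derivatives. Hence
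$$\sqrt n\,\hat{\mathcal L}'(\beta^*+z/\sqrt n)=\sqrt n\,\hat{\mathcal L}'(\beta^*)+z\mathcal L''(\beta^*)+o_P(1).$$
The central limit theorem now gives asymptotic normality with the variance in (1).

### A.2 No annealing, $K=1$

**Proof of Theorem 2(a).** At $\lambda=1/2$ we have $\sigma^2=4(1/\int h-1)$. The harmonic mean is at most the geometric mean, so strong convexity gives
$$\int h\le\epsilon=\exp\Big(\psi\big(\tfrac{\theta_0+\theta_1}2\big)-\tfrac{\psi(\theta_0)+\psi(\theta_1)}2\Big)\le e^{-Md^2/8}.\tag{3}$$
The bound follows. ∎

## B Annealing

### B.1 Estimation error

We first record the shape of a $q$-path. For fixed $x$, the function $t\mapsto f_t(x)$ is either an exponential or a positive affine function raised to a power $1/q\ge1$. It is therefore *monotone, convex and log-concave*. In particular, $f_t\le f_0+f_1$ and $|\partial_tf_t|\le(f_0+f_1)/\min(t,1-t)$. By dominated convergence, $Z_t$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, so the path is regular.

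**Proof of Theorem 1.** Part (a) is Lemma 1 summed over the steps.

For (b), let $T_K=K\sum_kJ_\lambda(p_{t_k},p_{t_{k+1}})$. Each divergence in this sum is at most $T_K/K$, so Lemma 1 gives
$$T_K\le N\,\mathrm{MSE}_\lambda\le\frac{T_K}{1-T_K/(4K)},\tag{4}$$
where the upper bound applies if $T_K<4K$. It suffices to prove that $T_K\to\mathcal E$.

*The limit at one point.* Fix $x$, and write $a_k=p_{t_k}(x)$ and $y(t)=2\sqrt{p_t(x)}$. Then $T_K=\int S_K$ and $\mathcal E=\int A$, where
$$S_K(x)=K\sum_k\frac{(a_{k+1}-a_k)^2}{(1-\lambda)a_k+\lambda a_{k+1}},\qquad A(x)=\int_0^1y'(t)^2\,dt.$$
Factoring $a_{k+1}-a_k$ as a difference of squares gives the exact identity
$$S_K=\sum_k\omega_ke_k,\qquad e_k=K\big(y(t_{k+1})-y(t_k)\big)^2,\qquad\omega_k=\frac{(\sqrt{a_k}+\sqrt{a_{k+1}})^2}{4\big((1-\lambda)a_k+\lambda a_{k+1}\big)}.$$
Cauchy–Schwarz on each interval $[t_k,t_{k+1}]$ shows that
$$\sum_ke_k\le A.\tag{5}$$
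The sum $\sum_ke_k$ is the integral of the squared slope of the piecewise linear interpolant of $y$. That slope tends to $y'$ on $(0,1)$, so Fatou's lemma and (5) give $\sum_ke_k\to A$. Also $\omega_k\to1$ uniformly in $k$, because $p_t(x)$ is positive and continuous on $[0,1]$. Hence $S_K(x)\to A(x)$ for every $x$ and every $\lambda\in[0,1]$.

If $\mathcal E=\infty$, Fatou's lemma in $x$ finishes the proof. Otherwise $A$ is integrable, and it remains to dominate $S_K$ by an integrable function.

*Domination for NCE.* Cauchy–Schwarz gives $\omega_k\le\frac14\big(\frac1{1-\lambda}+\frac1\lambda\big)$. By (5), $S_K\le A/(4\lambda(1-\lambda))$. This completes the proof for NCE on any regular path.

*Domination for IS and RevIS.* By reversing time we may take $\lambda=0$. Suppose the error is finite with $K_0$ steps, and let $\delta=1/K_0$ and $K\ge K_0$. Write $F_k=f_{t_k}(x)$, and choose $c\ge1$ with $1/c\le Z_t\le c$ for all $t$.

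A step with $F_{k+1}\le2F_k$ has $a_{k+1}\le2c^2a_k$, and so $\omega_k\le2c^2$. Such steps contribute at most $2c^2A$ to $S_K$.

Any other step has $|a_{k+1}-a_k|\le cF_{k+1}\le2c(F_{k+1}-F_k)$ and $a_k\ge F_k/c$. If such a step exists, then $f_t(x)$ is increasing in $t$, and these steps contribute at most $4c^3$ times
$$\sum_k(F_{k+1}-F_k)\,K\Big(\frac{F_{k+1}}{F_k}-1\Big)\;\le\;f_1\,K\Big(\frac{f_{1/K}}{f_0}-1\Big)\;\le\;K_0\,\frac{f_1f_\delta}{f_0}.\tag{6}$$
In the first inequality, log-concavity makes the ratio $F_{k+1}/F_k$ largest at $k=0$, and the increments telescope. In the second, convexity gives $K(f_{1/K}-f_0)\le K_0(f_\delta-f_0)$. Thus
$$S_K\le2c^2A+4c^3K_0\,f_1f_\delta/f_0.$$

The first and last of the $K_0$ steps have finite variance, so $f_\delta^2/f_0$ and $f_1^2/f_{1-\delta}$ are integrable. If $q=0$, then $f_1f_\delta/f_0=f_1^2/f_{1-\delta}$. If $q>0$, then $f_\delta\ge\delta^{1/q}f_1$, so $f_1f_\delta/f_0\le\delta^{-1/q}f_\delta^2/f_0$. In both cases the bound on $S_K$ is integrable. ∎

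### B.2 Particular paths

**Proof of Theorems 2(b) and 3(b).** The logarithmic mean is at most the arithmetic mean, so $2(b-a)^2/(a+b)\le(b-a)\log(b/a)$ for $a,b>0$. At $\lambda=1/2$ this gives
$$T_K\le K\sum_k\int(p_{t_{k+1}}-p_{t_k})(\log p_{t_{k+1}}-\log p_{t_k}).$$
On the oracle arithmetic path, the first factor is $(p_1-p_0)/K$. On the geometric path, the second factor is $\frac1K\log(p_1/p_0)$ plus a constant, which contributes zero to the integral. In either case the other factor telescopes, so
$$T_K\le\int(p_1-p_0)\log\frac{p_1}{p_0}=\big\langle\theta_1-\theta_0,\nabla\psi(\theta_1)-\nabla\psi(\theta_0)\big\rangle\le Ld^2 .$$
Now apply (4). ∎

**Proof of Theorem 3(a).** Any mixture path has $I(t)=\dot s_t^{\,2}J_{s_t}(p_0,p_1)$. By Cauchy–Schwarz,
$$J_s(p_0,p_1)^{1/2}\ge\int|p_1-p_0|\ge\int(\sqrt{p_1}-\sqrt{p_0})^2=2(1-\epsilon).$$
The vanilla schedule has $\dot s_t=Z_1/(1-t+tZ_1)^2$, so $\int_0^1\dot s_t^{\,2}dt=(Z_1+1+Z_1^{-1})/3$. This proves the first claim. The second follows from (3) and
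$$\log Z_1=\psi(\theta_1)\ge\psi(\theta_0)-\|\nabla\psi(\theta_0)\|\,d+Md^2/2.\qquad∎$$

**Proof of Theorem 3(c).** This schedule has $\dot s_t^{\,2}=\pi^2s_t(1-s_t)$. By (2),
$$I(t)=\pi^2s_t(1-s_t)J_{s_t}(p_0,p_1)\le\pi^2,$$
which is the upper bound.

For the lower bound, view $\sqrt{p_0}$ and $\sqrt{p_1}$ as unit vectors in $L^2$, at angle $\alpha=\arccos\epsilon$. Take any regular path of finite energy $\mathcal E'$ between them, and let $\ell_k$ be the $L^2$ distance between consecutive square-root densities. Integrating (5) gives $4K\sum_k\ell_k^2\le\mathcal E'$. Hence $\sum_k\ell_k\le\sqrt{\mathcal E'}/2$ and $\max_k\ell_k\to0$. The triangle inequality for angles yields
$$\alpha\le\sum_k2\arcsin(\ell_k/2)\le(1+o(1))\sqrt{\mathcal E'}/2.$$
So $\mathcal E'\ge4\alpha^2\ge\pi^2(1-\epsilon)^2$, where the last step uses the concavity of $\arccos$ on $[0,1]$.

The great circle
$$\sqrt{p_t^*}=\frac{\sin((1-t)\alpha)}{\sin\alpha}\sqrt{p_0}+\frac{\sin(t\alpha)}{\sin\alpha}\sqrt{p_1}$$
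has constant speed $\alpha$, so it attains the energy $4\alpha^2$. Its coefficients lie in $[0,1]$ and are Lipschitz in $\alpha\in(0,\pi/2]$, uniformly in $t$. Since $\pi/2-\alpha\le\pi\epsilon/2$, they differ from $\cos(\pi t/2)$ and $\sin(\pi t/2)$ by $O(\epsilon)$. Squaring gives the bound on $|p_t^*-p_t|$. ∎
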